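\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,dsfont,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\qm}{QM}
\DeclareMathOperator{\Var}{Var}

\title[Sums of squares for random games]{The Semidefinite Hierarchy for Bilinear Programming Needs Exponentially Many Steps on Gaussian Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kellner proved that the Putinar-type sum of squares hierarchy for the bilinear program of a nondegenerate bimatrix game is exact at some finite order. We determine this order for random games, up to a constant factor in the exponent. Let the payoffs of an $n\times n$ game be independent standard Gaussians, made positive by adding a constant. With probability tending to one, no order below $e^{\eta n}$ is exact, where $\eta>0$ is absolute. With the same probability, an order below $e^{18n}$ is exact whenever the shifted payoffs lie in $[1,n]$.

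As an application, with high probability such a game is exponentially close to a game for which the hierarchy is never exact.
\end{abstract}

\maketitle

\section{Introduction}

An $n\times n$ bimatrix game consists of two payoff matrices $A,B\in\R^{n\times n}$. We call $c\ge0$ a \emph{shift} if $A_c=A+c\one\one^T$ and $B_c=B+c\one\one^T$ are entrywise positive. Shifts preserve the Nash equilibria. Going back to Mangasarian and Stone~\cite{ms}, one attaches to the game the disjointly constrained bilinear program
\begin{align}
\begin{split}\label{eq:program}
f^*:=\max\ &\ f(x,y)=x^T(A_c+B_c)y-\one^Tx-\one^Ty\\
\mathrm{s.t.}\ &\ x\in P_1:=\{x\ge0\mid B_c^Tx\le\one\},\\
&\ y\in P_2:=\{y\ge0\mid A_cy\le\one\}.
\end{split}
\end{align}
Its optimal solutions are the origin and the rescaled equilibria.

Kellner~\cite[Theorems 3.1 and 4.4]{kellner} showed that the sum of squares hierarchy converges finitely for every multilinear program on a product of polytopes with finitely many optimal solutions, and hence for every nondegenerate game. Like Nie's theorem on generic polynomial programs~\cite{nie}, this rests on a result of Marshall~\cite{marshall} and gives no bound on the order. Kellner and Theobald~\cite[Section 5]{kt} asked for degree bounds for bilinear programs.

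Since the convergence theorem is about generic instances, one may hope that the order is small for most games. In this note we show that it is not. If the payoffs are independent standard Gaussians, then with high probability the first exact order is at least $e^{\eta n}$ for every shift. It is at most $e^{18n}$ for every shift that puts the payoffs in $[1,n]$; see Theorem~\ref{thm:main}. The program has only $2n$ variables and $4n$ linear constraints, and an equilibrium of such a game can be found in polynomial time with high probability~\cite{bvv}.

Large orders are known for specially designed instances. Henrion, Le Franc and Magron~\cite{hlm} gave a family of programs whose first exact order is unbounded. Stengle~\cite{stengle}, Baldi and Slot~\cite{bs}, and Blomenhofer et al.~\cite{opt} proved worst-case lower bounds in fixed dimension. Kothari and Mehta~\cite{km} constructed games that are hard for a sum of squares approach up to degree linear in $n$. The classical lower bounds for random instances~\cite{grigoriev,schoenebeck} concern the Boolean cube, where the order is at most linear. We know of no earlier exponential lower bound for a standard random model. In the other direction, Huang~\cite{huang} made Nie's theorem effective. His bound has the number of optimal solutions in the exponent, and for random games the mean of this number is itself exponential~\cite{bw,mb}. We therefore prove the upper bound directly.

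The reason for the lower bound is that a random game has an almost exact equilibrium at which each player has an unused strategy that is almost a best response, all errors being exponentially small. Near such a point, $-f$ resembles the product of two coordinates on a square. The main work is to prove that such a point exists with high probability. For this we expose the payoff vectors one at a time, as in the work of Talagrand~\cite{talagrand} and of Nakajima and Sun~\cite{ns} on perceptrons. In our setting the solution itself selects which constraints are tight, and these have exponentially small width.

Section~\ref{sec:bilinear} introduces the hierarchy and a deterministic obstruction to its exactness. The main theorem is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:apps} contains two consequences.

\section{Bilinear programs of bimatrix games}\label{sec:bilinear}

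Put $N=2n$ and $\PP=P_1\times P_2$. The constraints of $\PP$ form $N$ pairs $(a_r,b_r)$, namely $(x_i,1-(A_cy)_i)$ and $(y_i,1-(B_c^Tx)_i)$ for $i\in[n]$. We have
\[
p:=-f=x^T(\one-A_cy)+y^T(\one-B_c^Tx)=\sum_{r=1}^Na_rb_r,
\]
so $f^*=0$. The game is \emph{nondegenerate} if exactly $n$ constraints vanish at each vertex of $P_1$ and of $P_2$.

Let $\qm_t$ be the set of polynomials $\sigma_0+\sum_r(\sigma_ra_r+\sigma_r'b_r)$ in which the multipliers are sums of squares and every term has degree at most $2t$. Let $\qm=\bigcup_t\qm_t$. The hierarchy of~\cite{kellner} and its \emph{order of exactness} are
\[
f_t=\inf\{\varepsilon\mid\varepsilon-f\in\qm_t\},\qquad t^*=\inf\{t\mid f_t=f^*\}.
\]

The following lemma is a version, for linear constraints, of the known lower bound for $(1-x_1^2)(1-x_2^2)$ on the square. That bound is due to Baldi and Slot~\cite{bs}, and with the optimal exponent to~\cite[Theorem 2.12]{opt}. We include a short proof, which uses Markov's inequality as in~\cite{stengle,bs}.

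\begin{lemma}\label{lem:square}
Let $\delta>0$, and suppose that
\[
ab+\delta^2=\sigma_0+\sigma_1a+\sigma_2b+\sigma_3(1-a)+\sigma_4(1-b),
\]
where the $\sigma_i\in\R[a,b]$ are nonnegative on $\R^2$ and have degree at most $2t$. Then $4000\,t^2\delta\ge1$.
\end{lemma}

\begin{proof}
Assume the contrary. Let $h$ be univariate of degree at most $2t$, with $|h|\le M$ on $[\delta,1]$. Markov's inequality gives $|h^{(i)}(\delta)|\le(16t^2)^iM$, so
\begin{equation}\label{eq:markov}
|h(s)-h(\delta)|\le(e^{176t^2\delta}-1)M\le M/20\qquad\text{for }|s|\le10\delta.
\end{equation}
On $[0,1]^2$ all terms of the identity are nonnegative. Hence $0\le\sigma_2(a,b)\le a+\delta$ for $a\in[0,1]$ and $b\in[\delta,1]$. By~\eqref{eq:markov}, the polynomial $q(a)=\sigma_2(a,-10\delta)$ satisfies $0\le q(a)\le2(a+\delta)$ on $[0,1]$. Write $q(a)=q(0)+ah(a)$. Then $|h|\le4$ on $[\delta,1]$, and~\eqref{eq:markov} yields $|h(10\delta)-h(-10\delta)|\le0.4$.

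From $q(-10\delta)\ge0$ we get $h(-10\delta)\le0.2$. Evaluating the identity at $(10\delta,-10\delta)$ gives $-99\delta^2\ge-10\delta\,q(10\delta)$, so $h(10\delta)\ge0.79$. This is a contradiction.
\end{proof}

\begin{cor}\label{cor:rectangle}
Let $x^0,x^1\in P_1$ and $y^0,y^1\in P_2$, and put $p_{ii'}=p(x^i,y^{i'})$. If $p_{11}>0$ and $p_{00},p_{01},p_{10}\le\varepsilon p_{11}$ with $0<\varepsilon\le1/4$, then $t^*\ge\varepsilon^{-1/4}/100$.
\end{cor}

\begin{proof}
Substitute $x=(1-a)x^0+ax^1$ and $y=(1-b)y^0+by^1$. Then $p$ becomes $m\,ab+L(a,b)$, where $m=p_{11}-p_{10}-p_{01}+p_{00}\ge p_{11}/2$, and $L$ is affine with $L\le2\varepsilon p_{11}$ on $[0,1]^2$. The constraints and $2\varepsilon p_{11}-L$ become nonnegative combinations of $a,b,1-a,1-b$. If $f_t=0$, then $p+\varepsilon p_{11}\in\qm_t$. Adding $2\varepsilon p_{11}-L$ and dividing by $m$ gives an identity as in Lemma~\ref{lem:square} with $\delta^2\le6\varepsilon$.
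\end{proof}

\section{The order of exactness for random games}\label{sec:main}

``With high probability'' means with probability tending to one as $n\to\infty$. Our main result reads as follows.

\begin{thm}\label{thm:main}
There is an absolute constant $\eta>0$ with the following property. Let the entries of $A,B\in\R^{n\times n}$ be independent standard Gaussians. Then, with high probability,
\begin{enumerate}
\item $t^*<e^{18n}$ for every shift $c$ such that all entries of $A_c$ and $B_c$ lie in $[1,n]$;
\item $t^*\ge e^{\eta n}$ for every shift $c$.
\end{enumerate}
\end{thm}

For example, $c=\log n$ is with high probability a shift as in part~(1). We treat this part first. The proof of part~(2) is longer and does not depend on it.

\subsection{The upper bound}

Let $\gamma$ be the least positive value of a constraint at a vertex of $\PP$.

\begin{prop}\label{prop:upper}
If the game is nondegenerate and all entries of $A_c,B_c$ are at least $1$, then $p\in\qm_t$ for some $t=O(n^{10}16^n\gamma^{-8})$, with an absolute implied constant.
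\end{prop}

Assume these hypotheses. All constraints then take values in $[0,1]$ on $\PP$. Let $\EE$ be the set of zeros of $p$ in $\PP$. By nondegeneracy each $e\in\EE$ is a vertex, at which exactly one member $\chi_r^e$ of each pair $(a_r,b_r)$ vanishes. In particular $|\EE|\le2^N$.

Write $q\preceq q'$ if $q'-q\in\qm$, and call $q$ \emph{$\beta$-bounded} if $q^2\preceq\beta^2$. We use three standard rules.
\begin{enumerate}
\item[(a)] Affine functions that are nonnegative on $\PP$ lie in $\qm$, by Farkas' lemma.
\item[(b)] If $s$ is affine with $s(\PP)\subseteq[0,1]$ and the univariate polynomial $\phi$ is nonnegative on $[0,1]$, then $\phi(s)\succeq0$. This follows from the Markov--Luk\'acs theorem and $s(1-s)=s^2(1-s)+(1-s)^2s$.
\item[(c)] Bounds multiply and add. Indeed,
\[
\beta_1^2\beta_2^2-q_1^2q_2^2=\beta_2^2(\beta_1^2-q_1^2)+q_1^2(\beta_2^2-q_2^2),
\]
and $(\sum\beta_i)\sum q_i^2/\beta_i-(\sum q_i)^2$ is a sum of squares.
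\end{enumerate}
The degrees of the resulting certificates are at most a constant times the largest degree of the products that occur. Put
\[
F=\sum_r(a_rb_r)^2,\qquad M=\lceil10N^2/\gamma\rceil,\qquad\delta=(2^{N+3}NM^2)^{-1}.
\]

\begin{lemma}\label{lem:absorb}
Let $w$ be $\delta$-bounded. Suppose that for each $e\in\EE$ we can write $w=\sum_r\chi_r^ew_{e,r}$ with $\delta$-bounded $w_{e,r}$. Then $w^2\preceq F/(4N)$.
\end{lemma}

\begin{proof}
For a constraint $g$ put $\hat g=(1-g)^M$. Then $\hat g$ and $1-\hat g$ are $1$-bounded, and $(1-\hat g)/g$ is an $M$-bounded polynomial. With $\zeta_r=(1-\hat a_r)(1-\hat b_r)$ we have
\begin{equation}\label{eq:partition}
1=\prod_r(1-\zeta_r)+\sum_r\zeta_r\prod_{i<r}(1-\zeta_i).
\end{equation}
The $r$-th term of the sum is $a_rb_r$ times a $2^NM^2$-bounded polynomial. Expand the first product into $3^N$ terms, using
\[
1-\zeta_r=\hat a_r(1-\hat b_r)+\hat b_r(1-\hat a_r)+\hat a_r\hat b_r.
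\]
For a given term, let $S$ be the set of constraints $g$ for which the factor $\hat g$ was chosen.

Suppose that $S$ has no common zero in $\PP$, so that $\sum_{g\in S}g\ge\gamma$ on $\PP$. For each $g_0\in S$ we have $\prod_{g\in S}(1-g)^2\preceq(1-g_0)^2\preceq1-g_0$. Averaging over $g_0$ gives $\prod_{g\in S}(1-g)^2\preceq1-\gamma/(2N)$. So the term is $e^{-5N/2}$-bounded, and the sum $\Theta$ of all such terms is $\frac12$-bounded.

Otherwise $S=\{\chi_1^e,\dots,\chi_N^e\}$ for some $e\in\EE$. The product of this term with $\chi_r^e$ is $a_rb_r$ times an $M$-bounded polynomial.

Multiplying~\eqref{eq:partition} by $w$ thus gives $w=\Theta w+\sum_rQ_ra_rb_r$ with $2^{N+1}M^2\delta$-bounded $Q_r$. Since $2^{N+1}M^2\delta=1/(4N)$,
\[
w^2\preceq2\Theta^2w^2+2N\sum_rQ_r^2(a_rb_r)^2\preceq\frac{w^2}2+\frac F{8N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
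Fix $r$, and write $a=a_r$, $b=b_r$ and $s=(a+b)/2$. The set $s(\EE)$ lies in $[\gamma/2,1]$. Put $M'=\lceil4\gamma^{-4}\delta^{-2}\rceil$ and
\[
\phi(z)=(1-z)^{M'}\prod_{\beta\in s(\EE)}(1-z/\beta),\qquad\phi_\beta(z)=\frac{\phi(z)}{1-z/\beta}.
\]
On $[0,1]$ we have $|1-z/\beta|\le e^{2z/\gamma}$. As $M'\ge2^{N+2}/\gamma$, it follows that $|\phi|,|\phi_\beta|\le e^{-M'z/2}$ there. Let $g\in\{a,b\}$. From $g^2\preceq2s$ and $2ze^{-M'z}\le1/M'$ we see that $g\phi(s)$ and $g\phi_\beta(s)$ are $(\gamma^2\delta/2)$-bounded.

For $e\in\EE$ and $\beta=s(e)$, the affine function $1-s/\beta$ is a linear combination of $\chi_1^e,\dots,\chi_N^e$. Evaluation at the vertices adjacent to $e$ shows that the coefficients have modulus at most $2/\gamma^2$. So Lemma~\ref{lem:absorb} applies to $w=a\phi(s)$ and to $w'=b\phi(s)$.

The polynomial $q(z)=(1-(1-z)\phi(z)^2)/z$ is at least $1/2$ on $\R$. This is clear on $[1,2]$. Elsewhere $q\ge1$, because $|\phi|\le1$ on $[0,1]$ and $|\phi|\ge1$ outside $[0,2]$. Hence $q-1/2$ is a sum of squares. Moreover $abs=(a^2b+ab^2)/2\succeq(ab)^2$. Therefore
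\[
ab=abs\,q(s)+(1-s)ww'\succeq\frac{(ab)^2}2-\frac{w^2+w'^2}2\succeq\frac{(ab)^2}2-\frac F{4N}.
\]
Summing over $r$ gives $p\succeq F/4\succeq0$. All degrees are $O(NM+M'+2^N)=O(N^{10}4^N\gamma^{-8})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (1)]
Fix nonempty $I,J\subseteq[n]$ of equal size and some $i_0\in I$. Almost surely $\{\omega\in\R^J\mid A_{IJ}\omega\in\R\one\}$ is a line, and by rotation invariance it is uniformly distributed. Let $\omega$ be a unit vector on it. The rows outside $I$ are independent of $\omega$. So each of the $n$ numbers $|\omega_j|$ for $j\in J$ and $|(A\omega)_{i_0}-(A\omega)_i|$ for $i\notin I$ is below $5^{-n}$ with probability $O(\sqrt n\,5^{-n})$. With high probability this happens for none of the at most $4^n$ pairs $(I,J)$.

A nonzero vertex $y$ of $P_2$ equals $\pm\|y\|\omega$ for some pair $(I,J)$ whose rows $I$ are tight at $y$. Also $\|y\|\ge n^{-3/2}$, since the entries of $A_c$ are at most $n$. The $n$ numbers above, multiplied by $\|y\|$, are the values at $y$ of the remaining $n$ constraints. The same argument applies to $P_1$. So the game is nondegenerate, and $\gamma\ge6^{-n}$ for large $n$. Now apply Proposition~\ref{prop:upper}, noting that $16\cdot6^8<e^{18}$.
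\end{proof}

\subsection{Almost degenerate equilibria}

Put $D=e^{80}$. Let $\kappa\ge4D$ be a sufficiently large absolute constant, and set
\[
k=\lfloor ne^{-\kappa^2/2}/D\rfloor,\qquad\theta=D/\kappa^2\le10^{-4},\qquad\tau=e^{-k}.
\]
Fix a positive integer $\ell$. We always assume that $n$ is large in terms of $\kappa$ and $\ell$. The letters $C,C_0$ denote absolute constants that do not depend on the choice of $\kappa$ or $\ell$. The last $\ell$ strategies of both players are held in reserve, and we fix one reserved index $j>n-\ell$.

A \emph{configuration} is a pair $u=(\xi,\omega)$ of unit vectors in $\R^n$ whose supports $I,J\subseteq[n-\ell]$ have size $k$, and whose nonzero entries lie in $[\frac1{2\sqrt k},\frac2{\sqrt k}]$. Let $\nu$ be the uniform probability measure on configurations. Thus $\xi$ and $\omega$ are independent, each with a uniform support and then distributed by surface measure.

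Let $g_1,\dots,g_{2n}$ be the rows of $A$ and the columns of $B$. These are independent standard Gaussian vectors. If $g_r$ is row $i$ of $A$, put $v_r(u)=\omega$, and call $r$ \emph{tight} for $u$ if $i\in I\cup\{j\}$. If $g_r$ is column $i$ of $B$, put $v_r(u)=\xi$, and call $r$ tight if $i\in J\cup\{j\}$. With $G$ a standard Gaussian variable, define
\[
K_1=[\kappa-\tau,\kappa],\qquad K_0=[-\kappa,\kappa-1/n],\qquad h_i=\frac{\mathbf 1_{K_i}}{\Pr(G\in K_i)}.
\]
Let $w_r(u)=h_1(\langle g_r,v_r(u)\rangle)$ if $r$ is tight for $u$, and $w_r(u)=h_0(\langle g_r,v_r(u)\rangle)$ otherwise. We call $u$ \emph{feasible} if all $w_r(u)$ are positive. Up to scaling, a feasible configuration is an approximate equilibrium at which the unused strategy $j$ is almost a best response for both players. The normalized volume
\[
Z=\int\prod_{r=1}^{2n}w_r(u)\,d\nu(u)
\]
of the feasible configurations has mean $1$. The key step is that it is rarely much smaller.

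\begin{prop}\label{prop:volume}
With high probability, $Z\ge e^{-k/20}$.
\end{prop}

We need three lemmas and some elementary estimates. Since $\Pr(G\notin K_0)\le e^{-\kappa^2/2}/\kappa$, we have
\begin{equation}\label{eq:sup}
h_0\le e^{k/n}\le2,\qquad h_1\le e^{2k}.
\end{equation}
Let $G,G'$ be standard Gaussians with correlation $\rho\in[0,1)$. On $[-\kappa,\kappa]^2$, the ratio of their joint density to the product of the marginals is
\[
\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho ss'-\rho^2(s^2+s'^2)}{2(1-\rho^2)}\le\Psi(\rho):=\frac1{\sqrt{1-\rho^2}}\exp\frac{\kappa^2\rho}{1+\rho}.
\]
Hence $\E\,h_1(G)h_1(G')\le\Psi(\rho)$.

For two configurations $u,u'$ write $a=|I\cap I'|$ and $b=|J\cap J'|$. The bounds on the entries give
\begin{equation}\label{eq:overlap}
0\le\langle\omega,\omega'\rangle\le\frac{4b}k,\qquad1-\langle\omega,\omega'\rangle=\frac{\|\omega-\omega'\|^2}2\ge\frac{k-b}{4k},
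\end{equation}
and likewise for $\xi,\xi'$ and $a$. Call the pair \emph{close} if $\max(a,b)>\theta k$. Put $\Gamma_r(u,u')=\max\{1,\E\,w_r(u)w_r(u')\}$.

\begin{lemma}\label{lem:close}
We have $\iint_{\mathrm{close}}\prod_r\Gamma_r\,d\nu\,d\nu\le e^{-10k}$.
\end{lemma}

\begin{proof}
Fix the four supports, and consider the rows of $A$. Let $\rho=\langle\omega,\omega'\rangle$. Exactly $a+1$ rows are tight for both configurations. We bound $\Gamma_r$ by $\Psi(\rho)$ for $\min(a,k-3)$ of them, and by $e^{2k}$ for the at most four others. For every remaining row, $\Gamma_r\le e^{k/n}$ by~\eqref{eq:sup}. Since $\frac\rho{1+\rho}\le\frac12-\frac{1-\rho}4$, it follows from~\eqref{eq:overlap} that the product over the rows is at most
\[
e^{9k}(1-\rho^2)^{-(k-3)/2}\exp\Big(\frac{\kappa^2a}2-\frac{\kappa^2a(k-b)}{16k}\Big).
\]

A coordinate of a uniform unit vector in $\R^k$ has density at most $\sqrt k(1-s^2)^{(k-3)/2}$. So $(1-\rho^2)^{-(k-3)/2}$ has mean at most $2\sqrt k$ when $\omega'$ ranges over the whole unit sphere of $\R^{J'}$. The admissible $\omega'$ form a fraction at least $8^{-k}$ of that sphere, since a Gaussian vector with all entries in $[1,2]$ normalizes to one of them. The mean over admissible $\omega'$ is therefore at most $e^{3k}$. Finally, the probability that $|I\cap I'|=a$ is at most
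\[
\binom ka\Big(\frac k{n-\ell}\Big)^a\le e^{2k}D^{-a}e^{-\kappa^2a/2}.
\]

The columns of $B$ are treated in the same way. So the pairs with given $(a,b)$ contribute at most
\[
e^{28k}D^{-a-b}\exp\Big(-\kappa^2\,\frac{a(k-b)+b(k-a)}{16k}\Big).
\]
If $\max(a,b)>k/2$, this is at most $e^{28k}D^{-k/2}=e^{-12k}$. If $\theta k<\max(a,b)\le k/2$, it is at most $e^{28k-Dk/32}\le e^{-12k}$. Summing over $(a,b)$ proves the claim.
\end{proof}

The next two lemmas describe the effect of one vector $g_r$. In both, $\mu$ is a fixed probability measure on configurations with
\begin{equation}\label{eq:spread}
(\mu\otimes\mu)(\mathrm{close})\le e^{-7k},
\end{equation}
and $W=\int w_r\,d\mu$, so that $\E W=1$. All estimates are uniform in $\mu$.

We use two classical facts. The Hermite polynomials $H_d$, orthonormal for the standard Gaussian measure, satisfy Cram\'er's inequality $|H_d(s)|\le2e^{s^2/4}$; see~\cite[22.14.17]{as}. A polynomial $U$ of degree $d$ in Gaussian variables satisfies the hypercontractive inequality $\|U\|_{16}\le15^{d/2}\|U\|_2$; see~\cite[Chapter 5]{janson}.

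\begin{lemma}\label{lem:tail}
For $1\le R\le2\sqrt{\log n}$,
\[
\Pr\big(W<e^{-C_0R^2}\big)\le8e^{-R^2/2}+n^{-3/2}.
\]
\end{lemma}

\begin{proof}
Write $g=g_r$, $v=v_r(u)$ and $w_r(u)=h_u(\langle g,v\rangle)$. The matrix $\int vv^Td\mu$ has trace $1$. Let $\Pi$ be the orthogonal projection onto the span of its eigenvectors with eigenvalue above $n^{-1/2}$. Its rank is at most $\sqrt n$.

\emph{Step 1: $\mu(\|\Pi v\|^2\le20\theta)\ge1/2$.} Suppose not. The unit sphere in the range of $\Pi$ has a $\frac12$-net of size at most $5^{\sqrt n}$. So there are a unit vector $e$ and a set $S$ with $\mu(S)\ge5^{-\sqrt n}/2$ on which $\langle e,v\rangle\ge\sqrt{5\theta}$. By~\eqref{eq:overlap} and~\eqref{eq:spread},
\[
5\theta\mu(S)^2\le\Big\|\int_Sv\,d\mu\Big\|^2\le4\theta\mu(S)^2+e^{-7k}.
\]
This is false for large $n$.

\emph{Step 2: conditioning on $\Pi g$.} Put $z=z(u)=\langle g,\Pi v\rangle$ and
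\[
\GG=\{u\mid\|\Pi v\|^2\le20\theta,\ |z|\le R\sqrt{20\theta}\}.
\]
By Step 1 and Markov's inequality, $\mu(\GG)\ge1/4$ with probability at least $1-8e^{-R^2/2}$. We condition on a value of $\Pi g$ for which this holds.

For $u\in\GG$ write $v=\Pi v+q\tilde v$, where $\tilde v$ is a unit vector in $\ker\Pi$ and $\sqrt{1-20\theta}\le q\le1$. The function $h_u$ has Gaussian mean $1$ and vanishes outside $[-\kappa,\kappa]$. Comparing densities,
\[
m_u:=\E\,h_u(z+qG)\ge\min_{|s|\le\kappa}\exp\Big(\frac{s^2}2-\frac{(s-z)^2}{2q^2}\Big)\ge e^{-CR^2}.
\]
For the last step, note that $(s-z)^2/q^2-s^2\le80\theta(\kappa^2+z^2)+2\kappa|z|+z^2$, where $\theta\kappa^2=D$, $\kappa|z|\le R\sqrt{20D}$ and $z^2\le R^2$. With $\tilde h_u(s)=h_u(z+qs)/m_u$ we obtain
\[
W\ge e^{-CR^2}U,\qquad U:=\int_\GG\tilde h_u(\langle g,\tilde v\rangle)\,d\mu(u).
\]
It remains to show that $U\ge1/8$ with conditional probability at least $1-n^{-3/2}$.

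\emph{Step 3: Hermite expansion.} The function $\tilde h_u$ has Gaussian mean $1$ and takes values in $[0,e^{3k}]$. It vanishes unless $s^2\le4\kappa^2+320\theta\log n$. By Cram\'er's inequality and Parseval's identity, its Hermite coefficients satisfy
\[
\beta_0(u)=1,\qquad|\beta_d(u)|\le2e^{\kappa^2}n^{80\theta}\le n^{1/100},\qquad\sum_d\beta_d(u)^2\le e^{3k}.
\]
Thus $U=\mu(\GG)+\sum_{d\ge1}U_d$, where $U_d=\int_\GG\beta_d(u)H_d(\langle g,\tilde v\rangle)\,d\mu$. These polynomials are orthogonal, and
\[
\E U_d^2=\iint_{\GG\times\GG}\beta_d(u)\beta_d(u')\tilde\rho^{\,d}\,d\mu\,d\mu,\qquad\tilde\rho=\langle\tilde v,\tilde v'\rangle.
\]
If $u,u'$ are not close, then $|\tilde\rho|\le2(4\theta+20\theta)\le1/100$. Moreover, $\iint\langle v-\Pi v,v'-\Pi v'\rangle^2\,d\mu\,d\mu$ is the sum of the squares of the eigenvalues not exceeding $n^{-1/2}$, so it is at most $n^{-1/2}$. Hence $\iint_{\GG\times\GG}|\tilde\rho|\,d\mu\,d\mu\le2n^{-1/4}$, and
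\[
\E U_d^2\le n^{1/50}\big(2n^{-1/4}100^{1-d}+e^{-7k}\big).
\]
By hypercontractivity, $\|\sum_{1\le d\le\log n}U_d\|_{16}=O(n^{1/100-1/8})$. For the higher degrees, treating close pairs by the Cauchy--Schwarz inequality,
\[
\E\Big(\sum_{d>\log n}U_d\Big)^2\le n^{1/50}\sum_{d>\log n}100^{-d}+e^{3k}e^{-7k}=O(n^{-4}).
\]
So each of the two sums exceeds $1/16$ in modulus with probability $O(n^{-1.84})$. Otherwise $U\ge1/8$.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $\pi=\mu(r\text{ is tight})$, and let $X$ be $\log W$ truncated to the interval $[-4C_0\log n,1]$. Then $\E X\ge-C(\pi^{3/2}+e^{-3\kappa^2/5})$.
\end{lemma}

\begin{proof}
Split $W=W_1+W_0$ according to whether $r$ is tight. By~\eqref{eq:sup}--\eqref{eq:spread},
\[
\E W_1^2\le\Psi(4\theta)\pi^2+e^{-5k},\qquad\text{where }\Psi(4\theta)\le2e^{4D}.
\]
For standard Gaussians with correlation in $[0,4\theta]$, a tail bound for $\pm G\pm G'$ gives
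\[
\operatorname{Cov}(h_0(G),h_0(G'))\le4\Pr(|G|,|G'|\ge\kappa-1)\le16e^{-(\kappa-1)^2/(1+4\theta)}.
\]
Close pairs contribute at most $4e^{-7k}$ to $\Var W_0$. As $\kappa$ is large, it follows that $\Var W\le C\pi^2+e^{-4\kappa^2/5}$.

By Lemma~\ref{lem:tail}, $\E X^4\le C$. Also
\[
X\ge(W-1)-(W-1)^2-|X|\,\mathbf 1_{W<1/2}.
\]
The inequalities of H\"older and Chebyshev give $\E X\ge-\Var W-C(\Var W)^{3/4}$. Since $\Var W\le C$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
We expose the $g_r$ in an adaptive order. Let $\Lambda_s$ be the set of indices exposed after $s$ steps, and put
\[
Z_s=\int\prod_{r\in\Lambda_s}w_r\,d\nu,\qquad
Y_s=\iint_{\mathrm{close}}\prod_{r\in\Lambda_s}w_r(u)w_r(u')\prod_{r\notin\Lambda_s}\Gamma_r\,d\nu\,d\nu.
\]
We stop if $s=2n$, if $Z_s<e^{-k}$, or if $Y_s>e^{-9k}$. Otherwise the probability measure $d\mu_s=Z_s^{-1}\prod_{r\in\Lambda_s}w_r\,d\nu$ satisfies~\eqref{eq:spread}, because $\Gamma_r\ge1$. We then expose the first index $r\notin\Lambda_s$ that minimizes $\pi_r=\mu_s(r\text{ is tight})$. Given the past, $g_r$ is standard Gaussian, and $Z_{s+1}/Z_s$ is the variable $W$ for $\mu_s$. Let $X_{s+1}$ be its truncated logarithm. After stopping, we set the $X_s$ to zero and keep $Y_s$ constant.

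The sequence $(Y_s)$ is a nonnegative supermartingale. By Lemma~\ref{lem:close}, the probability that it ever exceeds $e^{-9k}$ is at most $e^{-k}$.

At every step before stopping,
\[
\sum_r\pi_r=2k+2\le3k,\qquad\sum_r\pi_r^2=\iint(a+b+2)\,d\mu_s\,d\mu_s\le3\theta k.
\]
So when $m$ indices are unexposed, the chosen one has $\pi\le\min\{3k/m,\sqrt{3\theta k/m}\}$. The sum of $\pi^{3/2}$ over all steps is therefore at most
\[
\sum_{m\le k/\theta}(3\theta k/m)^{3/4}+\sum_{m>k/\theta}(3k/m)^{3/2}\le C\sqrt\theta\,k.
\]
Also $2ne^{-3\kappa^2/5}\le4De^{-\kappa^2/10}k$. By Lemma~\ref{lem:drift}, the conditional means of the $X_s$ add up to at least $-C(\sqrt\theta+e^{-\kappa^2/10})k$. We fix $\kappa$, independently of $\ell$, so large that this is at least $-k/40$.

Since $|X_s|=O(\log n)$ and $k$ is linear in $n$, Azuma's inequality gives $\sum_sX_s\ge-k/20$ with high probability. By Lemma~\ref{lem:tail} with $R=2\sqrt{\log n}$, the probability that some logarithm is truncated from below is $O(n^{-1/2})$. So with high probability the final values satisfy $\log Z_s\ge-k/20$ and $Y_s\le e^{-9k}$. The process has then run until $s=2n$, and $Z=Z_{2n}$.
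\end{proof}

\subsection{The lower bound}

Call a configuration \emph{regular} if $A_{IJ}$ and $B_{IJ}$ have inverses of operator norm at most $e^{k/10}$. The next proof uses the planting argument of Achlioptas and Coja-Oghlan~\cite{ac}.

\begin{lemma}\label{lem:regular}
With high probability there is a regular feasible configuration.
\end{lemma}

\begin{proof}
Fix $u$, and reweight the law of $(A,B)$ by the density $\prod_rw_r(u)$. This density depends only on $A\omega$ and $B^T\xi$. In an orthonormal basis of $\R^J$ that starts with $\omega$, the matrix $A_{IJ}$ thus has a first column of norm at least $\sqrt k$ and, independently of it, $k-1$ independent standard Gaussian columns. Each column is within distance $\varepsilon$ of the span of the others with probability at most $2\varepsilon$. For the first column this holds because the span of the others is a uniform hyperplane.

The reciprocals of these distances are the norms of the rows of the inverse. The same applies to $B_{IJ}^T$. So under the reweighted law, $u$ fails to be regular with probability at most $4k^{3/2}e^{-k/10}$. By Fubini's theorem, this bounds the expected contribution of the irregular configurations to $Z$. With high probability that contribution is less than $e^{-k/20}$, and Proposition~\ref{prop:volume} gives the claim.
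\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
Feasibility and regularity depend only on the first $n-\ell$ columns of $A$ and the first $n-\ell$ rows of $B$. Condition on these. By Lemma~\ref{lem:regular}, with high probability we can choose a regular feasible configuration for each of the $\ell$ reserved indices $j$.

For such a $j$ and its configuration $(\xi,\omega)$, define $\dot\omega,\dot\xi\in\R^n$ by
\[
\dot\omega_j=\dot\xi_j=1,\qquad\dot\omega_J=-A_{IJ}^{-1}A_{Ij},\qquad\dot\xi_I=-(B_{IJ}^T)^{-1}B_{jJ}^T,
\]
with all other entries zero. Then $(A\dot\omega)_I=0$ and $(B^T\dot\xi)_J=0$. The numbers $(A\dot\omega)_j$ and $(B^T\dot\xi)_j$ are linear forms in column $j$ of $A$ and in row $j$ of $B$, respectively. They are independent centered Gaussians of variance at least $1$. Hence
\begin{equation}\label{eq:sign}
(A\dot\omega)_j\le-1\quad\text{and}\quad(B^T\dot\xi)_j\le-1
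\end{equation}
holds with probability at least $1/40$, independently for different $j$. So with probability at least $1-(39/40)^\ell-o(1)$, some $j$ satisfies~\eqref{eq:sign} and all entries of $A,B$ have modulus at most $n$. Assume this, and fix that $j$.

Put $\lambda=e^{-k/5}$, and let $\omega^i=\omega+i\lambda\dot\omega$ and $\xi^i=\xi+i\lambda\dot\xi$ for $i=0,1$. By regularity $\|\dot\omega\|_1\le2n^2e^{k/10}$, so $\lambda\|\dot\omega\|_1$ and $\lambda\|A\dot\omega\|_\infty$ are at most $1/n$. It follows that $\omega^i\ge0$ and $\kappa\one-A\omega^i\ge0$. More precisely, $\kappa\one-A\omega^0$ is at most $\tau$ on $I\cup\{j\}$, while $\kappa\one-A\omega^1$ is at most $\tau$ on $I$ and at least $\lambda$ at $j$. The symmetric statements hold for $\xi^i$. Therefore the numbers
\[
\Delta_{ii'}=(\xi^i)^T(\kappa\one-A\omega^{i'})+(\omega^{i'})^T(\kappa\one-B^T\xi^i)
\]
satisfy $\Delta_{00},\Delta_{01},\Delta_{10}\le2n\tau$ and $\Delta_{11}\ge\lambda^2$.

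Let $c$ be any shift, and set
\[
x^i=\frac{\xi^i}{\kappa+c\one^T\xi^i},\qquad y^i=\frac{\omega^i}{\kappa+c\one^T\omega^i}.
\]
Then $\one-A_cy^i=(\kappa\one-A\omega^i)/(\kappa+c\one^T\omega^i)$, and similarly for $x^i$. Thus $x^i\in P_1$, $y^i\in P_2$, and
\[
p(x^i,y^{i'})=\frac{\Delta_{ii'}}{(\kappa+c\one^T\xi^i)(\kappa+c\one^T\omega^{i'})}.
\]
As $\one^T\xi,\one^T\omega\ge1$, each factor in the denominator at most doubles when its index changes from $0$ to $1$. Corollary~\ref{cor:rectangle} applies with $\varepsilon=8n\tau/\lambda^2=8ne^{-3k/5}$. For large $n$ it gives
\[
t^*\ge e^{k/8}\ge e^{\eta n},\qquad\eta:=\frac{e^{-\kappa^2/2}}{16D}.
\]
Since $\ell$ is arbitrary and $\eta$ does not depend on it, this holds with high probability.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Distance to degenerate games}

A Gaussian game is almost surely nondegenerate, so Kellner's theorem applies to it. However, both the hypothesis and the conclusion hold only by an exponentially small margin.

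\begin{thm}
Let $A,B$ and $\eta$ be as in Theorem~\ref{thm:main}. With high probability, changing each payoff by at most $e^{-\eta n}$ yields a game that has infinitely many equilibria and satisfies $f_t>f^*$ for all $t$ and all shifts.
\end{thm}

\begin{proof}
We keep the notation of the last proof. Let $z$ agree with $\kappa\one-A\omega$ on $I\cup\{j\}$ and vanish elsewhere. With $e_j$ the $j$-th unit vector, put
\[
A'=A+z\big(\omega-\langle\omega,\dot\omega\rangle e_j\big)^T.
\]
Then $A'\omega=A\omega+z$ and $A'\dot\omega=A\dot\omega$. No entry changes by more than $2n^2e^{k/10}\tau\le e^{-\eta n}$. Define $B'$ symmetrically.

For the game $(A',B')$ all slacks remain nonnegative, and now $\Delta_{00}=\Delta_{01}=\Delta_{10}=0<\Delta_{11}$. So $p$ vanishes on the segment $\{x^0\}\times[y^0,y^1]$, which gives infinitely many equilibria. Corollary~\ref{cor:rectangle} applies with arbitrarily small $\varepsilon$, so $t^*=\infty$.
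\end{proof}

\subsection{Extraction of equilibria}

Optimal solutions are usually read off from the dual moment relaxation, once its optimal moments of low degree are known to come from a probability measure on $\PP$. As $\PP$ has interior points, the moment relaxation of order $t$ is strictly feasible and has value $f_t$. If the moments of degree at most two of an optimal solution come from such a measure, then $f_t\le f^*$. By Theorem~\ref{thm:main}, for a Gaussian game this happens with high probability at no order below $e^{\eta n}$.

Lemma~\ref{lem:square} uses only the nonnegativity of the multipliers. The lower bound on $t^*$ therefore persists if sums of squares are replaced by arbitrary nonnegative polynomials. It does not persist if products of constraints are allowed, since $p=\sum_ra_rb_r$ is then a certificate of degree two. Our constant $\eta$ is very small. We do not know whether $\frac1n\log t^*$ converges in probability, or whether Theorem~\ref{thm:main} extends to other payoff distributions.

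\end{document}
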